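# WHICH MODELS HAVE A METRIC CRITERION FOR HYPOTHESIS TESTING?

Claude

*Autonomous unpublished manuscript*

Dembo and Peres proved that two families of densities in $L^p$, $p>1$, can be told apart with almost surely finitely many errors iff they lie in disjoint $F_\sigma$-sets for convergence in law. We determine all analytic (in particular, all Borel) models on $\mathbb R^d$ for which such a criterion holds in *some* metric. They are the dominated models in which the mass carried by large values of the density has a vanishing upper bound computed from the data. No metric works for the densities on the line that extend to entire functions.

## 1. Introduction

A statistician watches an i.i.d. sequence whose law $\mu$ belongs to a known model $\mathcal P$. After each observation she announces which of two hypotheses $H_0,H_1\subset\mathcal P$ she believes, and she wants to be wrong only finitely often. Is there a distance between distributions whose topology tells her, for every pair of hypotheses, whether this can be done?

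When each density in $\mathcal P$ lies in some $L^p$ with $p>1$, Dembo and Peres [3] showed that any metric for convergence in law will do: she can succeed iff $H_0$ and $H_1$ lie in disjoint $F_\sigma$-sets. They asked whether the $L^p$ assumption can be dropped. Even if it cannot, one might hope to keep the criterion by passing to a better metric. We shall see that this is sometimes possible, for instance for the model of all laws on $\mathbb Q$. For the model of all smooth densities, every metric fails.

Section 2 states a necessary and sufficient condition for a suitable metric to exist on an analytic model, describes all such metrics, and compares these results with earlier work. Section 3 contains two purely topological lemmas. The theorems are proved in Section 4, and Section 5 treats estimation.

## 2. Statement of results

A *model* is a nonempty set $\mathcal P$ of probability measures on $\mathbb R^d$. It is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$ for the topology of convergence in law. Every Borel model is analytic. Under $\mu$, the observations $X_1,X_2,\dots$ are independent with law $\mu$.

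As in [3], $H_0$ and $H_1$ are *discernible* if there are Borel maps $f_n:(\mathbb R^d)^n\to\{0,1\}$ such that $f_n(X_1,\dots,X_n)\to j$ a.s. under every $\mu\in H_j$, for $j=0,1$.

**DEFINITION.** A topology or metric on $\mathcal P$ is *exact* if, for all $H_0,H_1\subset\mathcal P$, the two sets are discernible iff they are contained in disjoint $F_\sigma$-subsets of $\mathcal P$.

An exact metric is not assumed to be separable, measurable, or related in any way to convergence in law.

**DEFINITION.** Let $\mathcal P$ be dominated by a Radon measure $\lambda$, and write $\psi_\mu=d\mu/d\lambda$. A *tail bound* for $\mathcal P$ is a sequence of Borel maps $e_n:(\mathbb R^d)^n\to[0,1]$ such that, almost surely under every $\mu\in\mathcal P$,
$$e_n(X_1,\dots,X_n)\to0\qquad\text{and}\qquad \mu\{\psi_\mu>n\}\le e_n(X_1,\dots,X_n)\ \text{ for all large }n.$$

Fix a metric $\rho_0$ for convergence in law.

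**THEOREM 1.**

(i) *If a dominated model has a tail bound $\{e_n\}$, then the following metric is exact:*
$$\rho(\mu,\nu)=\rho_0(\mu,\nu)+\sum_{n\ge1}2^{-n}\,|E_\mu e_n-E_\nu e_n|.\tag{1}$$

(ii) *If an analytic model has an exact metric, then it is dominated, and it has a tail bound with respect to every dominating Radon measure.*

**EXAMPLES.** Let $L_n$ denote the empirical measure. The bounds below are to be truncated at 1.

(i) If each $\psi_\mu$ lies in some $L^p$ with $p>1$, then $\mu\{\psi_\mu>n\}\le n^{1-p}\|\psi_\mu\|_p^p$. So the constants $e_n=1/\log(n+2)$ form a tail bound. Here $\rho=\rho_0$, and we recover the criterion of [3].

(ii) For unimodal densities on $\mathbb R$, the set $\{\psi_\mu>n\}$ is an interval of length at most $1/n$. By the Dvoretzky–Kiefer–Wolfowitz inequality we may take $e_n=\max_I L_n(I)+2n^{-1/4}$, where $I$ ranges over closed intervals of length $1/n$.

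(iii) Suppose that $\psi_\mu\le C_\mu G$, for constants $C_\mu$ and one finite Borel function $G$. By Hoeffding's inequality, $e_n=L_n\{G>\sqrt n\}+n^{-1/4}$ is a tail bound. With $G(x)=\exp(e^{|x|})$, this covers the densities on $\mathbb R$ that extend to entire functions of finite order.

(iv) Example (iii) also covers all laws on $\mathbb Q$: let $\lambda$ be a probability measure on $\mathbb Q$ charging every point, and put $G(x)=1/\lambda\{x\}$. Here $\rho_0$ is not exact. The set $H$ of laws giving no mass to the dyadic rationals is discernible from its complement. Suppose it were a countable union of $\rho_0$-closed sets. By Baire's theorem for total variation, one of them would contain $(1-t)\mu+t\delta_x$ for some fixed $\mu$ and $t>0$ and all nondyadic $x\in\mathbb Q$. Letting $x\to0$ gives a contradiction.

The condition of Theorem 1 can fail even for very smooth densities, and for compact models.

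**THEOREM 2.** *There is no exact metric on*

(i) *the model of all densities on $\mathbb R$ that extend to entire functions;*

(ii) *a certain model of densities on $\mathbb R$ that is compact for convergence in law.*

*The same holds for every analytic model containing one of these, such as all $C^\infty$ densities, all continuous densities, or all densities on $\mathbb R$.*

Separation by $F_\sigma$-sets for $\rho_0$ always implies discernibility. So Theorem 2 answers the question in [3] negatively, and shows that no change of metric repairs the criterion.

The proof of Theorem 1(ii) rests on a description of all exact metrics. A *kernel of order $k$* is a Borel function $\varphi:(\mathbb R^d)^k\to[0,1]$. Write
$$\langle\varphi\rangle(\mu)=\int\varphi\,d\mu^k .$$
Let $\mathcal U$ be the weakest topology making all the functions $\langle\varphi\rangle$ continuous. This is the topology of Le Cam and Schwartz [12].

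**THEOREM 3.** *A metric $\rho$ on an analytic model $\mathcal P$ is exact iff $\mathcal P$ is dominated and is a countable union of sets, closed for both $\rho$ and $\mathcal U$, on each of which $\rho$ induces $\mathcal U$.*

**REMARK 1.** It follows that any two exact metrics on an analytic model are topologically equivalent on the pieces of a countable closed cover. In this sense the choice of topology in [3] is forced.

**REMARK 2.** The proofs of necessity use exactness only for complementary hypotheses:
$$H\text{ is discernible from }\mathcal P\setminus H\iff H\text{ and }\mathcal P\setminus H\text{ are both }F_\sigma\text{ for }\rho.\tag{2}$$
Devroye and Lugosi [4] studied the classes of densities that are discernible from their complements. Our results show that there is no metric for which these are exactly the classes that are both $F_\sigma$ and $G_\delta$.

Earlier work concerns particular topologies. Hoeffding and Wolfowitz [8] gave sufficient conditions in the Kolmogorov–Smirnov metric and necessary ones in total variation. Ermakov [6] gave a criterion for models that are $\sigma$-compact for setwise convergence. Kleijn [11] replaced the $L^p$ assumption of [3] by uniform integrability (see the account in [2]). Countable unions of uniformly integrable families have nonrandom tail bounds, so they fall under Theorem 1(i). Genin and Kelly [7] and Boeken, Skapinakis, Genin and Mooij [2] retain convergence in law by restricting the admissible tests.

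It is known that $\mathcal U$ is not metrizable (see [2, 11]). This alone does not exclude an exact metric, because a nonmetrizable topology may have the same $F_\sigma$-sets as a metrizable one. On $\ell^2$, for example, the weak topology has the same $F_\sigma$-sets as coordinatewise convergence.

## 3. Two topologies on one set

We begin with a standard localization.

**LEMMA 4.** *Let $\pi:\mathbb N^{\mathbb N}\to X$ be onto, and let $\mathcal I$ be a family of subsets of $X$. Call a set* small *if countably many members of $\mathcal I$ cover it. If $X$ is not small, then there is a nonempty closed $E\subset\mathbb N^{\mathbb N}$ such that no nonempty relatively open subset of $E$ has small image.*

**PROOF.** Let $W$ be the union of the basic open sets with small image, and let $E$ be its complement. The set $\pi(W)$ is small, so $E\neq\emptyset$. If $O$ is open and $\pi(O\cap E)$ is small, then $\pi(O)$ is small, and hence $O\cap E=\emptyset$. □

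**DEFINITION.** A topology on $X$ is *finitary* if for each $x\in X$ there are families $\mathcal D_1(x)\supset\mathcal D_2(x)\supset\cdots$ of finite subsets of $X$ with the following property: $x$ is in the closure of a set $A$ iff, for every $n$, $A$ contains a member of $\mathcal D_n(x)$.

Metric topologies are finitary: take the singletons within distance $1/n$ of $x$.

For metrizable $\mathcal S$, the next lemma is a special case of the theorem of Jayne and Rogers [9]. See [14] for another approach to that theorem and [1] for other extensions. We shall also need the lemma for $\mathcal S=\mathcal U$, so we give a full proof.

**LEMMA 5.** *Let $\mathcal S$ be a finitary Hausdorff topology on $X$, and let $\rho$ be a metric on $X$. Suppose that some surjection $\pi:\mathbb N^{\mathbb N}\to X$ is continuous for both, and that every $\rho$-closed set is $F_\sigma$ for $\mathcal S$. Then $X$ is a countable union of $\mathcal S$-closed sets on each of which the identity is continuous from $\mathcal S$ to $\rho$.*

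**PROOF.** Write $\operatorname{cl}$ for $\mathcal S$-closure and $B(x,r)$ for the closed $\rho$-ball. Let $\mathcal I$ consist of the $\mathcal S$-closed sets on which the identity is continuous. It contains all singletons. Suppose that $X$ is not small, and take $E$ from Lemma 4. We shall construct a $\rho$-closed set that is not $F_\sigma$ for $\mathcal S$.

*Step 1. If $V\subset E$ is nonempty and relatively open, and $S\subset X$ is finite, then there are $q\notin S$ and $r>0$ with $q\in\operatorname{cl}(\pi(V)\setminus B(q,r))$.*

The set $\pi(V)$ is infinite and $\mathcal S$ is Hausdorff. After shrinking $V$, we may therefore assume that $Y=\operatorname{cl}\pi(V)$ misses $S$.

Suppose that no $q\in Y$ works. Then for every $q\in Y$ and $r>0$ there is an $\mathcal S$-open set $O(q,r)\ni q$ with $O(q,r)\cap\pi(V)\subset B(q,r)$. If $q'\in Y\cap O(q,r)$, then $O(q,r)\cap O(q',r)$ meets $\pi(V)$, so $\rho(q,q')\le2r$. Hence $Y\in\mathcal I$, contrary to the choice of $E$.

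*Step 2. Let $q\in\operatorname{cl}A$. For every $y\in X$, with at most one exception, $q\in\operatorname{cl}(A\setminus B(y,r))$ for all small $r$.*

Indeed, if $0<2r<\rho(y,y')$, then $A$ is the union of $A\setminus B(y,r)$ and $A\setminus B(y',r)$. So $q$ lies in the closure of one of these sets, and $y$ and $y'$ are not both exceptional.

*Step 3. The construction.* Let $V_1,V_2,\dots$ list a base of nonempty open subsets of $E$, each infinitely often. We define finite sets $D_0\subset D_1\subset\cdots\subset E$ and $\rho$-open sets $W_0\supset W_1\supset\cdots$. Certain indices $i$ will be declared *active* and assigned points $q_i$. We maintain
$$\pi(D_m)\subset W_m,\qquad q_i\in\operatorname{cl}(\pi(V_i)\cap W_m)\quad\text{for all active } i\le m.\tag{3}$$
Start with a singleton $D_0$ and with $W_0=X$.

If $V_m$ misses $D_{m-1}$, put $W_m=W_{m-1}$. Otherwise declare $m$ active. Then $V=V_m\cap\pi^{-1}(W_{m-1})$ is nonempty and open in $E$. Let $S$ consist of $\pi(D_{m-1})$ and the exceptional points of Step 2 for the pairs $(q_i,\pi(V_i)\cap W_{m-1})$, with $i<m$ active. Step 1 gives a point $q_m\notin S$ and a radius $r_m$, which we are free to decrease. For $r_m$ small enough, the set
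$$W_m=W_{m-1}\setminus B(q_m,r_m)$$
contains $\pi(D_{m-1})$ and satisfies the second condition in (3).

In either case, for each active $i\le m$ choose a finite subset of $V_i\cap\pi^{-1}(W_m)$ whose image belongs to $\mathcal D_m(q_i)$. Add these sets to $D_{m-1}$ to obtain $D_m$. Then (3) holds.

*Step 4. The contradiction.* Let $D=\bigcup_m D_m$, and let $H$ be the $\rho$-closure of $\pi(D)$. Since $\pi(D)\subset W_i$ for every $i$, the construction gives
$$q_i\notin H\quad\text{and}\quad q_i\in\operatorname{cl}\pi(D\cap V_i)\qquad\text{for all active }i.$$
By assumption $H=\bigcup_l C_l$, with each $C_l$ closed for $\mathcal S$. The closed sets $\pi^{-1}(C_l)$ cover the closure of $D$ in $E$. Baire's theorem yields an index $l$ and a basic open set $V$ meeting $D$ such that $\pi(D\cap V)\subset C_l$. As $V$ is listed infinitely often, $V=V_i$ for some active $i$. Then $q_i\in C_l\subset H$, a contradiction. □

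## 4. Exact metrics: Proofs

If $\{f_n\}$ discerns $H_0,H_1\subset\mathcal P$, then bounded convergence gives
$$H_j\subset\bigcup_{l}\bigcap_{n\ge l}\{\mu\in\mathcal P:\ |\langle f_n\rangle(\mu)-j|\le\tfrac13\},\qquad j=0,1.\tag{4}$$
The two sets on the right are disjoint, relatively Borel, and $F_\sigma$ for $\mathcal U$. For complementary hypotheses, (4) is an equality.

The letter $\Phi$ denotes a sequence $(\varphi_i)$ of kernels. We always include in it countably many continuous kernels of order 1 that determine convergence in law. Identify $\mu$ with the point $(\langle\varphi_i\rangle(\mu))_i$ of $[0,1]^{\mathbb N}$, and give this cube the metric $\rho_\Phi(y,z)=\sum_i2^{-i}|y_i-z_i|$.

The decision rule in the next lemma is that of [3, Lemma 3].

**LEMMA 6.** *For each $\Phi$ there are Borel statistics $y_n=y_n(X_1,\dots,X_n)\in[0,1]^{\mathbb N}$ and constants $\varepsilon_n\to0$ such that, a.s. under every $\mu$, we have $\rho_\Phi(y_n,\mu)<\varepsilon_n$ for all large $n$.*

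*Let $C_1,C_2,\dots$ be $\rho_\Phi$-closed subsets of a model. Let $l_n$ be the least $l$ with $\rho_\Phi(y_n,C_l)<\varepsilon_n$, or 1 if there is none. Under $\mu\in\bigcup_lC_l$, almost surely $l_n=\min\{l:\mu\in C_l\}$ for all large $n$. In particular, disjoint $F_\sigma$-sets for $\rho_\Phi$ are discernible.*

**PROOF.** Let $m_n$ be the largest $m\in\{0,\dots,n\}$ such that $\varphi_1,\dots,\varphi_m$ have order at most $\sqrt n$. Then $m_n\to\infty$. For $i\le m_n$, let $y_{n,i}$ be the average of $\varphi_i$ over $\lfloor\sqrt n\rfloor$ disjoint blocks of observations. Set the other coordinates to 0.

By Hoeffding's inequality, the probability that one of the first $m_n$ coordinates errs by more than $n^{-1/8}$ is at most $2n\exp(-2\lfloor\sqrt n\rfloor n^{-1/4})$. This is summable, so we may take $\varepsilon_n=n^{-1/8}+2^{-m_n}$.

Let $C_l$ be the first set containing $\mu$. It is eventually within $\varepsilon_n$ of $y_n$. Its finitely many predecessors are at positive distance from $\mu$, so eventually none of them is. For the last assertion, list the closed pieces of both $F_\sigma$-sets and announce the set to which $C_{l_n}$ belongs. □

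Part (a) of the next lemma is a form of the criterion of Le Cam and Schwartz [12]. Part (b) uses Kaplansky's compactness argument for weak closures.

**LEMMA 7.** *Let $\mathcal P$ be dominated.*

(a) *Any countable family of $\mathcal U$-open subsets of $\mathcal P$ consists of $\rho_\Phi$-open sets, for a single $\Phi$. The topology $\mathcal U$ is exact on $\mathcal P$.*

(b) *The topology $\mathcal U$ is finitary on $\mathcal P$.*

**PROOF.** (a) The functions $\langle\varphi\rangle$ are continuous for total variation, which is a separable metric on $\mathcal P$. By the Lindelöf property, each $\mathcal U$-open set is a countable union of basic $\mathcal U$-open sets, and each of these involves finitely many kernels. Exactness now follows from Lemma 6 and (4).

(b) Let $\mathcal D_n(\mu)$ consist of the finite sets $D\subset\mathcal P$ such that, for any kernels $\varphi_1,\dots,\varphi_n$ of order $n$, some $\nu\in D$ satisfies
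$$\max_{i\le n}|\langle\varphi_i\rangle(\nu)-\langle\varphi_i\rangle(\mu)|<1/n.\tag{5}$$
These families decrease with $n$. A set containing a member of each has $\mu$ in its closure.

Conversely, let $\mu$ be in the closure of $A$, and let $\lambda$ dominate $\mathcal P$. The set $K=\{\varphi\in L^\infty(\lambda^n):0\le\varphi\le1\}$ is weak\* compact. For each $\nu\in A$, condition (5) defines an open subset of $K^n$, and these subsets cover $K^n$. A finite subcover gives a member of $\mathcal D_n(\mu)$ contained in $A$. □

**PROOF OF THEOREM 3.** If the stated conditions hold, then $\rho$ and $\mathcal U$ have the same $F_\sigma$-sets, so $\rho$ is exact by Lemma 7(a). For the converse we assume only (2).

*Step 1. The metric $\rho$ is separable.* A $\rho$-closed set is discernible from its complement. By (4) it is relatively Borel, hence analytic, and it is $F_\sigma$ for $\mathcal U$.

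If $\rho$ were not separable, there would be an uncountable set $N$ whose points are at mutual distances bounded away from 0. Every subset of $N$ would be $\rho$-closed, and so analytic. But an uncountable analytic set has the cardinality of the continuum, and there are only continuum many analytic sets. This is a contradiction.

It follows that for each $\Phi$ some surjection $\mathbb N^{\mathbb N}\to\mathcal P$ is continuous for both $\rho$ and $\rho_\Phi$. To see this, start with a surjection continuous for $\rho_0$. The preimages of countable bases for $\rho$ and $\rho_\Phi$ are Borel, so they are open in some finer Polish topology. The resulting Polish space is again a continuous image of $\mathbb N^{\mathbb N}$ (see [10, Sections 7 and 13]).

*Step 2. The model is a countable union of $\rho$-closed sets $F_i$ on each of which all the functions $\langle\varphi\rangle$ are $\rho$-continuous.*

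First fix $\Phi$. A $\rho_\Phi$-closed set is discernible from its complement by Lemma 6, so it is $F_\sigma$ for $\rho$. Apply Lemma 5 with $\mathcal S$ the topology of $\rho$ and with the metric $\rho_\Phi$. This proves the claim for the kernels in $\Phi$, with a cover that may depend on $\Phi$.

Now let $\mathcal I$ be the family of $\rho$-closed sets on which *every* $\langle\varphi\rangle$ is $\rho$-continuous, and suppose that $\mathcal P$ is not small. Apply Lemma 4 to a $\rho$-continuous surjection $\pi$, and let $\{V_i\}$ be a countable base of nonempty open subsets of $E$. The $\rho$-closure $Y_i$ of $\pi(V_i)$ is not in $\mathcal I$. So there is a kernel $\varphi_i$ such that the restriction of $\langle\varphi_i\rangle$ to $Y_i$ is discontinuous.

Take $\Phi$ containing all the $\varphi_i$, and take the closed cover found above for this $\Phi$. By Baire's theorem in $E$, a member of the cover contains some $\pi(V_i)$, and hence contains $Y_i$. This contradicts the choice of $\varphi_i$.

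*Step 3. The model is dominated.* Choose a sequence $\{\nu_k\}$ in $\mathcal P$ that includes a $\rho$-dense subset of each $F_i$, and put $\lambda=\sum_k2^{-k}\nu_k$. If $\lambda(A)=0$, then $\mu\mapsto\mu(A)$ vanishes on a dense subset of each $F_i$. By continuity it vanishes on $\mathcal P$.

*Step 4. Continuity in the other direction.* Each nonempty $F_i$ is a $\rho$-continuous image of $\mathbb N^{\mathbb N}$, and by Step 2 the same map is $\mathcal U$-continuous. On $F_i$, the topology $\mathcal U$ is Hausdorff, and it is finitary by Lemma 7(b). Every $\rho$-closed set is $F_\sigma$ for $\mathcal U$ by Step 1.

Lemma 5, with $\mathcal S=\mathcal U$, therefore covers $F_i$ by countably many relatively $\mathcal U$-closed sets on which the two topologies agree. These sets are $\rho$-closed, by Step 2. By Step 1, each is a countable union of $\mathcal U$-closed subsets of $\mathcal P$. The latter lie in $F_i$, so they too are $\rho$-closed. They form the required cover. □

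**PROOF OF THEOREM 1.** (i) Put
$$s_n(\mu)=\int(\psi_\mu-n)^+\,d\lambda=\sup_h\Big(\int h\,d\mu-n\int h\,d\lambda\Big),$$
where $h$ ranges over the continuous, compactly supported functions with values in $[0,1]$. Thus $s_n$ is lower semicontinuous for $\rho_0$, and $s_n(\mu)\le\mu\{\psi_\mu>n\}$. For large $n$, the event $s_n(\mu)\le e_n$ has probability at least $1/2$. Hence every $\mu\in\mathcal P$ satisfies
$$\langle e_n\rangle(\mu)\to0\qquad\text{and}\qquad s_n(\mu)\le2\langle e_n\rangle(\mu)\ \text{ for all large }n.\tag{6}$$
The sets
$$K_l=\{\mu\in\mathcal P:\ s_n(\mu)\le2\langle e_n\rangle(\mu)\text{ for all }n\ge l\}$$
are therefore closed for the metric (1), and they increase to $\mathcal P$.

We claim that every $\langle\varphi\rangle$ is $\rho$-continuous on $K_l$. As in [3], we use Lusin's theorem. Let $\varphi$ have order $k$, and fix $n\ge l$ and $\eta>0$. Choose a continuous kernel $\chi$ with $\lambda^k\{\chi\ne\varphi\}<\eta n^{-k}$. Truncating $\psi_\nu$ at height $n$ removes mass $s_n(\nu)$, so
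$$|\langle\varphi\rangle(\nu)-\langle\chi\rangle(\nu)|\le\eta+k\,s_n(\nu)\le\eta+2k\langle e_n\rangle(\nu),\qquad\nu\in K_l.$$
Both $\langle\chi\rangle$ and $\langle e_n\rangle$ are $\rho$-continuous. So if $\mu_i\to\mu$ in $K_l$, then
$$\limsup_i|\langle\varphi\rangle(\mu_i)-\langle\varphi\rangle(\mu)|\le2\eta+4k\langle e_n\rangle(\mu).$$
Letting $\eta\to0$ and $n\to\infty$ proves the claim.

Consequently the sets on the right of (4) are $F_\sigma$ for $\rho$. Conversely, $\rho$ has the topology of a metric $\rho_\Phi$, so disjoint $F_\sigma$-sets are discernible by Lemma 6.

(ii) By Theorem 3 and its proof, $\mathcal P$ is dominated and is covered by $\mathcal U$-closed sets $C_l$ on which $\mathcal U$ has a countable base. By Lemma 7(a), there is a $\Phi$ such that each $C_l$ is $\rho_\Phi$-closed and $\rho_\Phi$ induces $\mathcal U$ on it.

Let $\lambda$ be any dominating Radon measure. With the notation of Lemma 6, define
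$$e_n=\sup\big\{\nu\{\psi_\nu>n\}:\ \nu\in C_{l_n},\ \rho_\Phi(y_n,\nu)<\varepsilon_n\big\},$$
where $\sup\emptyset=0$. For a fixed value of $l_n$ this is a lower semicontinuous function of $y_n$, so $e_n$ is Borel.

Let $C_l$ be the first set containing $\mu$. Almost surely, for all large $n$,
$$\mu\{\psi_\mu>n\}\le e_n\le b_n:=\sup\big\{\nu\{\psi_\nu>n\}:\ \nu\in C_l,\ \rho_\Phi(\mu,\nu)<2\varepsilon_n\big\}.$$
Choose $\nu_n$ attaining the last supremum to within $1/n$. Then $\nu_n\to\mu$ for $\mathcal U$, so $\nu_n(A)\to\mu(A)$ for every Borel set $A$. By the Vitali–Hahn–Saks theorem [5, III.7.2], this implies that $\sup_n\nu_n(A)\to0$ as $\lambda(A)\to0$. Since $\lambda\{\psi_{\nu_n}>n\}\le1/n$, we conclude that $b_n\to0$. □

**PROOF OF THEOREM 2.** Let $\lambda$ be Lebesgue measure. We show that each of the two models is analytic and has no tail bound with respect to $\lambda$. By Theorem 1(ii), it then has no exact metric. A larger analytic model with an exact metric would have a tail bound, which would serve for every submodel, contradicting Theorem 1(i).

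Suppose that $\{e_n\}$ is a tail bound. The sets
$$O_l=\{\mu:\ s_n(\mu)>2\langle e_n\rangle(\mu)\text{ for some }n\ge l\}$$
are open for total variation, and by (6) their intersection is empty. In each case we contradict Baire's theorem. The tool is the familiar birthday argument: $n$ observations cannot detect randomly placed spikes if there are many more than $n^2$ of them.

(i) Give the entire densities the topology of simultaneous convergence in $L^1(\mathbb R)$ and uniformly on compact subsets of $\mathbb C$. This space is Polish, so the model is analytic. We show that each $O_l$ is dense.

Let $g_\sigma$ be the $N(0,\sigma^2)$ density. The entire densities $p$ with $p\ge cg_1$ on $\mathbb R$, for some $c>0$, are dense. Fix such a $p$, a radius $R$ and a tolerance $\eta>0$. Put $J=[2R+1,2R+2]$ and $u_\sigma=1_J*g_\sigma$. For $\sigma\le1/2$,
$$u_\sigma(x)\le2\exp(-2\operatorname{dist}(x,J)^2)\le Cg_1(x),$$
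with $C$ independent of $\sigma$. Choose successively
$$0<\delta<\min(c/C,\ \eta/2),\qquad n\ge l\ \text{ with }\langle e_n\rangle(p)<\delta/8,\qquad\text{an integer }L>8n^2/\delta .$$
For $a\in J^L$ define
$$p_a=p-\delta u_\sigma+\frac\delta L\sum_{i=1}^Lg_\sigma(\cdot-a_i).$$
This is an entire probability density, and $\|p_a-p\|_1<\eta$.

We next choose $\sigma$. If $|z|\le R$ and $t\in J$, then $\operatorname{Re}(z-t)^2\ge1$. So, as $\sigma\to0$, we have $p_a\to p$ on this disc, uniformly in $z$ and $a$. Considering the union of the intervals $[a_i-\sqrt\sigma,a_i+\sqrt\sigma]$ also gives
$$s_n(p_a)\ge\delta\int_{|x|\le\sigma^{-1/2}}g_1(x)\,dx-2nL\sqrt\sigma .$$
Fix $\sigma$ so small that, for every $a$, we have $|p_a-p|<\eta$ on the disc and $s_n(p_a)>\delta/2$.

Finally, let $a$ be uniform on $J^L$. To draw $n$ observations from $p_a$, choose independent uniform labels $I_1,\dots,I_n\in\{1,\dots,L\}$, and draw the $j$th observation from the density $p-\delta u_\sigma+\delta g_\sigma(\cdot-a_{I_j})$. Conditionally on the labels being distinct, and after averaging over $a$, the observations are independent with density $p$. Therefore
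$$E\,\langle e_n\rangle(p_a)\le\langle e_n\rangle(p)+n^2/L<\delta/4.$$
For some $a$, then, $2\langle e_n\rangle(p_a)<\delta/2<s_n(p_a)$. This $p_a$ belongs to $O_l$, so $O_l$ is dense.

(ii) For $L\ge2$, divide $[0,1]$ into $L$ equal cells and each cell into $L$ equal subcells. For a choice $a$ of one subcell in every cell, let $\gamma_a$ be the uniform law on the union of the chosen subcells. Let $\Gamma$ consist of all these laws, for all $L$, together with the uniform law $\gamma$ on $[0,1]$. As $L\to\infty$, $\gamma_a\to\gamma$ in law. So $\Gamma$ is countable and compact.

Our model consists of the laws
$$\sum_{m\ge1}2^{-m}\,\gamma^{(m)}*\delta_m,\qquad(\gamma^{(m)})_{m\ge1}\in\Gamma^{\mathbb N}.$$
It is a continuous image of $\Gamma^{\mathbb N}$, and so it is compact for convergence in law.

Now give $\Gamma^{\mathbb N}$ the product of the *discrete* topologies. This space is Polish, and the parametrization is continuous for total variation. We show that the preimage of $O_l$ is dense.

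Given any first $m-1$ coordinates, complete them to a sequence with $\gamma^{(m)}=\gamma$, and call the resulting law $\mu$. Put $\delta=2^{-m}$. Choose $n\ge l$ with $\langle e_n\rangle(\mu)<\delta/8$, and then $L>8n^2/\delta$. Let $\mu_a$ result from replacing $\gamma^{(m)}$ by $\gamma_a$. Since $\gamma_a$ is carried by a set of length $1/L$, we have $s_n(\mu_a)\ge\delta-n/L>\delta/2$. The averaging argument in (i), with the cells as labels, gives some $a$ with $\langle e_n\rangle(\mu_a)<\delta/4$. Thus $\mu_a\in O_l$. □

## 5. Extensions

The same condition decides whether consistent estimation, the subject of [12], has a metric criterion. Call $\theta:\mathcal P\to[0,1]$ *estimable* if there are Borel statistics $T_n(X_1,\dots,X_n)\in[0,1]$ converging a.s. to $\theta(\mu)$ under every $\mu\in\mathcal P$.

**PROPOSITION 8.** *For an analytic model $\mathcal P$, the following are equivalent.*

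(a) *For some metric on $\mathcal P$, the estimable functions are precisely the pointwise limits of sequences of continuous functions $\mathcal P\to[0,1]$.*

(b) *The model is dominated and has a tail bound.*

**PROOF.** Assume (a). An indicator $1_H$ is estimable iff $H$ is discernible from its complement. It is a pointwise limit of continuous functions iff $H$ and its complement are $F_\sigma$. So (2) holds, and (b) follows by Remark 2.

Assume (b), and use the metric (1). If $T_n$ estimates $\theta$, then $\langle T_n\rangle\to\theta$ pointwise. The restriction of $\langle T_n\rangle$ to the closed set $K_n$ is continuous, and Tietze's theorem extends it continuously to $\mathcal P$. Since the $K_n$ increase to $\mathcal P$, the extensions converge to $\theta$.

Conversely, let $\theta$ be a pointwise limit of continuous functions. Then preimages of open sets under $\theta$ are $F_\sigma$. So for each $m$, the model is covered by countably many closed sets on each of which $\theta$ is within $2^{-m}$ of a constant. Lemma 6 gives statistics $v_{m,n}\in[0,1]$ such that a.s., for every $m$, we have $|v_{m,n}-\theta(\mu)|\le2^{-m}$ for all large $n$.

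Put $T_n=v_{m,n}$, where $m\le n$ is the largest index such that $|v_{m,n}-v_{i,n}|\le2^{1-i}$ for all $i\le m$. Each fixed index $i$ eventually has this property. Hence $\limsup_n|T_n-\theta(\mu)|\le3\cdot2^{-i}$ for every $i$. □

Analyticity cannot simply be omitted from Theorem 1(ii). Under Martin's axiom and the negation of the continuum hypothesis, there is an uncountable $Y\subset\mathbb R$ all of whose subsets are relatively $F_\sigma$ [13]. The model $\{\delta_y:y\in Y\}$ is undominated. Yet any two disjoint subsets of it are $F_\sigma$ and are discernible from one observation, so $\rho_0$ is exact.

Nor can "metric" be replaced by "topology" in Theorem 2, since $\mathcal U$ is exact on every dominated model. On the model of all probability measures, however, $\mathcal U$ is not exact. Every set of point masses is $\mathcal U$-closed, while two such sets are discernible only if they are separated by a Borel set.

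**QUESTION.** Is there any exact topology on the set of all probability measures on $\mathbb R$?
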